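\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ap}{A_{\rm path}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Path Margins and Sharp Global Rates of Cyclic Coordinate Descent for SVM Duals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The spectral certificate of Gladin and Ibodova bounds the worst-case
contraction $\chi_*$ of one sweep of cyclic coordinate descent on a
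box-constrained convex quadratic. It uses the boundary to control objective
growth, but not the descent achieved during the sweep. We strengthen the
certificate with \emph{path margins}, which measure how many partial
derivatives can be small, in the update order, along one short path. The new
bound needs no additional assumption and is never weaker. For a linear SVM
with fixed penalty $C$, trained on $p$ independent examples from a regular
distribution in fixed dimension, we prove that $1/(1-\chi_*)$ has exact order
$Cp^{3/2}$ and that the new bound attains this order. The spectral certificate
gives at least order $Cp^2$, whichever growth matrix is used. When $C$ varies
with $p$, the exact order is $Cp\min\{Cp,\sqrt p\}$. We also show that
reordering the same examples can worsen the contraction by a factor of
$\sqrt p$, up to a logarithm. Path margins detect this change, whereas the
optimized spectral certificate changes only by logarithmic factors.
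\end{abstract}

\section{Introduction}

The dual of a support vector machine (SVM) is a convex quadratic on a box,
with one coordinate for each training example. It is commonly solved by
minimizing exactly over one coordinate at a time \citep{hsieh2008}. With a
fixed cyclic order, every sweep multiplies the objective gap by at most a
factor $\chi_*<1$, even if the Hessian is singular \citep{wanglin2014}. The
quantitative question is how close $\chi_*$ is to one on given data.

\citet{gladin2026} approach this question through two inequalities for the
displacement $s$ of a sweep. The remaining gap is at most $A\|s\|^2/2$, where
$A$ is an eigenvalue built from the triangular part of the Hessian and a growth
matrix. The decrease is at least $\|s\|^2/2$. Hence $\chi_*\leq A/(1+A)$. This
spectral certificate is asymptotically exact on a two-coordinate family. On
their linear SVM datasets, however, it stays about two or more orders of
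magnitude away from the worst sweeps found by search. They leave open both
this conservatism and whether the bound can guide the coordinate order.

The second inequality is a substantial source of loss. A clipped update
decreases the objective by an extra amount: its length times the partial
derivative that remains after it. To avoid this extra decrease, a sweep must
move only coordinates whose derivatives nearly vanish when they are visited.
For a linear SVM, the weight vector must then pass close to the margin
hyperplanes of those examples \emph{in the update order}. A short path can
typically do this for only a small fraction of the examples. A largest
eigenvalue ignores this restriction and allows the displacement to be spread
over all coordinates.

We quantify the restriction by \emph{path margins}. They extend the sorted
margins at the optimizer from a single point to paths of a given length. Path
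margins bound the decrease from below in terms of $\|s\|_1$, and thereby limit
the directions over which the eigenvalue must be maximized.

The paper establishes three results.
\begin{itemize}
\item We prove a certificate that holds under the hypotheses of Theorem~1 of
\citet{gladin2026} and is at least as strong for every growth matrix and
parameter (Theorem~\ref{thm:main}). Path margins can be evaluated by
shortest-path computations (Section~\ref{sec:compute}).
\item For random linear SVM data in fixed dimension, we determine
$\chi_*/(1-\chi_*)$ up to constant factors and show that the new certificate
matches it (Theorems~\ref{thm:upper} and~\ref{thm:sharp}). Every choice of the
earlier coefficient is too large by a factor of order at least
$\max\{\sqrt p,1/C\}$.
\item We construct a second order of the same examples for which
$\chi_*/(1-\chi_*)$ rises from order $Cp^{3/2}$ to $Cp^2$, up to a logarithm
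(Theorem~\ref{thm:order}). The new certificate follows this polynomial
change and the spectral certificate does not.
\end{itemize}

\subsection{Related work}

\paragraph{Contraction of cyclic sweeps.}
The closest work is \citet{gladin2026}, which sharpens the factor of
\citet{wanglin2014} and extends to boxes the unconstrained factor in
\citet{sunye2021}. We use its normalization, its end-of-sweep inequality, and
its completion of the square. \citet{park2026} proves a variational identity
for the contraction of successive subspace correction on composite quadratics,
and relates uniform contraction to quadratic growth. The exact decrease
formula \eqref{eq:decrease} below is a special case of equation~(3.13) there,
and it also occurs inside the proof of Gladin and Ibodova. Park's identity
takes a supremum over all linear terms. For a box and a singular Hessian that
supremum is one, by Lemma~3.2(b) of the same paper. We fix the linear term and
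estimate the extra decrease from the data. \citet{ranjan2024} bound the
performance of first-order methods on parametric quadratic programs numerically,
through semidefinite relaxations.

\paragraph{Margins and random data.}
\citet{shalev2013} use margin-induced growth and the number of small margins
at the optimizer to analyze randomized dual coordinate ascent. Such counts do
not depend on the order, so by Theorem~\ref{thm:order} they cannot yield the
exponent $3/2$ for a sweep. Our estimate of path margins adapts the
first-moment bound for increasing subsequences \citep{hammersley1972}; see
\citet{berger2018} for versions with path constraints. Our density bound for
optimal derivatives follows the conditioning method of smoothed analysis
\citep{beier2006}. A related change of variables for linear objectives appears
in \citet{friedlander2026}. Eigenvalues under an $\ell_1$ constraint come from
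sparse principal component analysis \citep{jolliffe2003}.

\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$, distance in the $\ell_1$ norm is $\dist_1$,
Lebesgue measure is $\vol$, and $(t)_+=\max\{t,0\}$. The \emph{length} of a
sequence $u_1,\ldots,u_k$ is $\sum_{j<k}\|u_{j+1}-u_j\|$. We write
$\cP_k(t,R)$ for the set of such sequences in $\R^d$ that have length at most
$t$ and satisfy $\|u_j\|\leq R$ for all $j$.

\section{Problem and sweep identities}
\label{sec:problem}

Consider
\begin{equation}
 \min_{x\in\cB}f(x),\qquad f(x)=\tfrac12x^\top Hx-a^\top x,\qquad
 \cB=\prod_{i=1}^p[0,r_i],
 \label{eq:problem}
\end{equation}
with $r_i>0$, $H\succeq0$, and $H_{ii}=1$. Factor $H=B^\top B$, where
$B\in\R^{d\times p}$ has unit columns $b_i$ and $d\leq p$. For a linear
hinge-loss SVM without intercept, let $z_i\neq0$ be the $i$th feature vector
multiplied by its label. The diagonally scaled dual is \eqref{eq:problem} with
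\begin{equation}
 b_i=z_i/\|z_i\|,\qquad a_i=1/\|z_i\|,\qquad r_i=C\|z_i\|,
 \label{eq:svm}
\end{equation}
and $Bx$ is the weight vector.

Let $g(x)=Hx-a$, let $X_*$ be the solution set, and let
$\Delta(x)=f(x)-\min_{\cB}f$. All optimizers share one gradient $g_*$, and
expansion at any $x_*\in X_*$ gives
\begin{equation}
 \Delta(x)=\tfrac12\|B(x-x_*)\|^2+\sum_i|g_{*,i}|\,|x_i-x_{*,i}|
 \qquad(x\in\cB).
 \label{eq:gap}
\end{equation}

A sweep starts at $x^0=x$, obtains $x^i$ from $x^{i-1}$ by minimizing over
coordinate $i$, and returns $\cC(x)=x^p$. Put $s=\cC(x)-x$ and
$\mu_i=g_i(x^i)$. The decrease is exactly
\begin{equation}
 D(x):=f(x)-f(\cC(x))=\sum_i\bigl(\tfrac12s_i^2+|\mu_i|\,|s_i|\bigr);
 \label{eq:decrease}
\end{equation}
see Appendix~\ref{app:main}. We study
\[
 \chi_*=\sup_{x\in\cB\setminus X_*}\frac{\Delta(\cC(x))}{\Delta(x)},
 \qquad
 A_*=\sup_{x\in\cB\setminus X_*}\frac{\Delta(\cC(x))}{D(x)}
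 =\frac{\chi_*}{1-\chi_*}.
\]

Let $T$ be the strictly lower triangular part of $H$, and let $\bar x$ be the
optimizer nearest to $x$. Call $(M,\theta)$ \emph{admissible} if $0<\theta<1$,
$M\succeq0$, $H+M\succ0$, and
$\Delta(x)\geq\frac12(x-\bar x)^\top M(x-\bar x)$ on $\cB$. Set
\[
 K_\theta(M)=\frac{T(H+\theta M)^{-1}T^\top}{1-\theta},\qquad
 A_\theta(M)=\lambda_{\max}(K_\theta(M)).
\]
Theorem~1 of \citet{gladin2026} states that, for every admissible pair,
\begin{equation}
 \Delta(\cC(x))\leq\tfrac12A_\theta(M)\|\cC(x)-x\|^2\quad(x\in\cB),
 \qquad A_*\leq A_\theta(M).
 \label{eq:old}
\end{equation}

\section{A path certificate}
\label{sec:certificate}

A nondecreasing function $\Psi:(0,\infty)\to[0,\infty)$ is a
\emph{growth profile} if, for all $x\in\cB$ and $t>0$,
\begin{equation}
 \Delta(x)\leq t\dist_1(x,X_*)\quad\Longrightarrow\quad\Delta(x)\leq\Psi(t).
 \label{eq:profile}
\end{equation}
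Every instance has one; see Section~\ref{sec:scope}. Put
$R(t)=t+\sqrt{2\Psi(t)}$. For $1\leq k\leq p$, define the $k$th
\emph{path margin} by
\begin{equation}
 \gamma_k(t)=\min_{i_1<\cdots<i_k}\ \min_{u\in\cP_k(t,R(t))}\
 \max_{j\leq k}\,|g_{*,i_j}+b_{i_j}^\top u_j|.
 \label{eq:margin}
\end{equation}
Here $u_j$ is a displacement of $Bx$ from its optimal value, and the
quantity in absolute value is the corresponding partial derivative.

For $0<t\leq\|r\|_1$, define the \emph{descent profile}
\begin{equation}
 \Phi(t)=\min\Bigl\{\sum_{k=1}^p\bigl(\tfrac12\sigma_k^2+\gamma_k(t)\sigma_k\bigr):
 0\leq\sigma_k\leq\max_ir_i,\ \sum_k\sigma_k=t\Bigr\},
 \qquad N(t)=\frac{t^2}{2\Phi(t)}.
 \label{eq:Phi}
\end{equation}
Cauchy--Schwarz gives $0<N(t)\leq p$. We interpret $N(t)$ as the effective
number of coordinates that can move. For $K\succeq0$, let
\[
 \lambda^{[N]}(K)=\max\{v^\top Kv:\|v\|\leq1,\ \|v\|_1^2\leq N\}.
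\]

\begin{theorem}
\label{thm:main}
Let $\Psi$ be a growth profile. Every sweep with $t=\|\cC(x)-x\|_1>0$
satisfies $\Delta(\cC(x))\leq\Psi(t)$ and $D(x)\geq\Phi(t)$. Consequently
\begin{equation}
 A_*\leq\Ap:=\sup_{0<t\leq\|r\|_1}\frac{\Psi(t)}{\Phi(t)}.
 \label{eq:Apath}
\end{equation}
For an admissible pair $(M,\theta)$, set
\begin{equation}
 \widehat A_\theta(M):=\sup_{0<t\leq\|r\|_1}
 \min\Bigl\{\lambda^{[N(t)]}\bigl(K_\theta(M)\bigr),\
 \frac{\Psi(t)}{\Phi(t)}\Bigr\}.
 \label{eq:Ahat}
\end{equation}
Then $\widehat A_\theta(M)\leq\min\{A_\theta(M),\Ap\}$ and
\begin{equation}
 \Delta(\cC(x))\leq
 \frac{\widehat A_\theta(M)}{1+\widehat A_\theta(M)}\,\Delta(x)
 \qquad(x\in\cB).
 \label{eq:rate}
\end{equation}
\end{theorem}
\noindent\emph{Proof sketch.} Appendix~\ref{app:main} gives the details. The
points $B(x^i-x_*)$ form a sequence in $\cP_p(t,R(t))$. The $k$th smallest
$|\mu_i|$ is therefore at least $\gamma_k(t)$, and \eqref{eq:decrease} gives
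$D(x)\geq\Phi(t)$. It follows that $s/\sqrt{2D(x)}$ is feasible in the
definition of $\lambda^{[N(t)]}$.

\subsection{Consequences and scope}
\label{sec:scope}

Suppose that
\begin{equation}
 \dist_1(x,X_*)^2\leq2\Lambda\Delta(x)\qquad(x\in\cB).
 \label{eq:l1}
\end{equation}
Then $\Psi(t)=2\Lambda t^2$ is a growth profile. Any profile below it gives
\begin{equation}
 \Ap\leq4p\Lambda.
 \label{eq:crude}
\end{equation}
Every problem \eqref{eq:problem} has quadratic growth by Hoffman's bound
(\citealp{hoffman1952}; see \citealp[Appendix~B.2]{gladin2026}), so a finite
$\Lambda$ always exists. An admissible $M$ supplies one directly. Averaging its
growth inequality with \eqref{eq:gap} shows that
$\Lambda=2p/\lambda_{\min}(H+M)$ is valid.

Theorem~\ref{thm:main} thus adds no hypothesis to \eqref{eq:old}, and it covers
singular Hessians and nonunique optimizers. Since
$A_*\leq\widehat A_\theta(M)\leq A_\theta(M)$, it is exact whenever the
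spectral certificate is. Replacing path margins by nonnegative lower bounds
preserves all its conclusions.

\section{Margins and shortest paths give computable profiles}
\label{sec:compute}

We first build a growth profile from margins at the optimizer, and then
evaluate the path margins. Both propositions are proved in
Appendix~\ref{app:compute}.

Let $0\leq m_i\leq|g_{*,i}|$, for example the screened margins of
\citet[Section~4]{gladin2026}. Put
\[
 F=\{i:m_i=0\},\qquad
 \Lambda_0=\sup_{h>0}\frac1h\sum_{i:\,0<m_i\leq h}r_i.
\]

\begin{proposition}
\label{prop:growth}
If \eqref{eq:l1} holds, then
\begin{equation}
 \Psi(t)=\min\Bigl\{2\Lambda t^2,\ \sum_ir_i(2t-m_i)_+\Bigr\}
 \label{eq:Psi}
\end{equation}
is a growth profile. If, for each $i\in F$, a constant $\Lambda_i$ satisfies
\begin{equation}
 (x_i-x_{*,i})^2\leq2\Lambda_i\Delta(x)\qquad(x\in\cB,\ x_*\in X_*),
 \label{eq:Lambdai}
\end{equation}
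then the optimizer is unique and \eqref{eq:l1} holds with
\begin{equation}
 \Lambda=\Bigl(\sqrt{\Lambda_0}+\sum_{i\in F}\sqrt{\Lambda_i}\Bigr)^2.
 \label{eq:Lambda}
\end{equation}
\end{proposition}

If the screened matrix $M_{\rm scr}=H+2\diag(m_i/r_i)$ is positive definite,
\eqref{eq:gap} and Cauchy--Schwarz allow $\Lambda_i=(M_{\rm scr}^{-1})_{ii}$.
For any instance with a unique optimizer, the least $\Lambda_i$ is finite and
is determined by the one-parameter quadratic program that fixes $x_i$.

\begin{proposition}
\label{prop:compute}
Given $B$, $g_*$, $t$, $R(t)$, and $0<\varepsilon<1$, one can compute numbers
$\underline\gamma_k(t)\geq0$ with
\[
 \gamma_k(t)-\frac{\varepsilon t}{2p}\leq\underline\gamma_k(t)\leq\gamma_k(t)
 \qquad(1\leq k\leq p)
\]
in $(2pR(t)/(\varepsilon t))^{O(d)}$ real arithmetic operations, square roots
included. Using them in \eqref{eq:Phi} gives a value between
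$(1-\varepsilon)\Phi(t)$ and $\Phi(t)$.
\end{proposition}

For \eqref{eq:Psi} we have $R(t)/t\leq1+2\sqrt\Lambda$. At fixed rank, the cost
is therefore polynomial in $p$, $\Lambda$, and $1/\varepsilon$. Path margins are
nonincreasing in $t$, so one evaluation also serves all smaller $t$, and
finitely many evaluations give a global certificate. At any rank, the bound
$\gamma_k(t)\geq(m_{(k)}-R(t))_+$ is available, where $m_{(k)}$ is the $k$th
smallest margin. This cheaper bound does not use the order.

\section{Random SVM data with sharp contraction bounds}
\label{sec:random}

In this section, $\Ap$ is formed from \eqref{eq:Psi} and \eqref{eq:Lambda},
with $m_i=|g_{*,i}|$ and the least constants $\Lambda_i$. The upper bound
allows an arbitrary normalized Hessian and needs randomness only in $a$.

\begin{theorem}
\label{thm:upper}
Fix $B$, and let $a_1,\ldots,a_p$ be independent with densities at most $\phi$.
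Suppose that the side lengths are either deterministic or given by
$r_i=C/a_i$, and that $0<r_i\leq\bar r$ for a constant $\bar r$. Put
$\beta=\max\{1,\phi\bar rp\}$. For $0<\eta<1$, with probability at least
$1-\eta$,
\begin{equation}
 \Ap\leq c_\eta\,\beta
 \Bigl(\min\{d\beta,\sqrt{dp}\}+d^2\log(e\beta)\Bigr),
 \label{eq:upper}
\end{equation}
where $c_\eta$ depends only on $\eta$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. It also shows that $O(\log(2p\beta))$
applications of Proposition~\ref{prop:compute} are enough to attain
\eqref{eq:upper}.

For the lower bounds, fix $d\geq1$. Let the signed examples $z_i$ in
\eqref{eq:svm} be independent, with a common density $\pi$ supported on the unit
ball of $\R^d$, and assume
\begin{equation}
 0<\pi_-\leq\pi(z)\leq\pi_+<\infty\quad(\|z\|\leq1),\qquad \E z_i\neq0.
 \label{eq:model}
\end{equation}
Thus the classes overlap and the labels are correlated with the features.

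\begin{theorem}
\label{thm:sharp}
Assume \eqref{eq:model} and let $0<\eta<1$. There are positive constants
$c,\beta_0,p_0$, depending only on $\pi$ and $\eta$, with the following property.
If $p\geq p_0$ and $\beta_0/p\leq C\leq e^{\sqrt p}$, then with probability at
least $1-\eta$,
\begin{equation}
 c^{-1}Cp\min\{Cp,\sqrt p\}\leq A_*\leq\Ap\leq c\,Cp\min\{Cp,\sqrt p\}.
 \label{eq:sharp}
\end{equation}
On the same event, some $x\in\cB\setminus X_*$ satisfies
\begin{equation}
 \Delta(\cC(x))\geq c^{-1}Cp^2\,\|\cC(x)-x\|^2.
 \label{eq:barrier}
\end{equation}
In particular, $A_\theta(M)\geq2c^{-1}Cp^2$ for every admissible pair.
\end{theorem}
\noindent\emph{Proof sketch.} The full argument is in Appendix~\ref{app:lower}.
For fixed $C$, we move the weight vector a constant distance during the middle
third of the sweep. We use only examples whose hyperplanes are within
$O(p^{-1/2})$ when they are visited, so the decrease is $O(p^{-1/2})$. In the
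first or last third the weight vector is then far from optimal, which forces a
gap of order $Cp$. Brouwer's theorem supplies a feasible starting point that
generates this motion. Spreading the motion over order $p$ examples gives
\eqref{eq:barrier}.

By \eqref{eq:barrier}, a better growth matrix cannot close the gap. The same
loss occurs in any analysis that bounds the final gap by a constant times
$\|s\|^2$ and then uses $D(x)\geq\|s\|^2/2$.

The exponent $3/2$ depends on the order of the examples.

\begin{theorem}
\label{thm:order}
Assume \eqref{eq:model} and let $0<\eta<1$. There are $c,p_0>0$, depending only
on $\pi$ and $\eta$, such that for $p\geq p_0$ and $C\geq p^{-1/2}$ the
following holds with probability at least $1-\eta$. Some reordering of the
examples has
\[
 c^{-1}\frac{Cp^2}{\log p}\leq A_*\leq\Ap\leq c\,Cp^2.
\]
Moreover, every order has an admissible pair with
$A_\theta(M)\leq c\,Cp^2\log p$.
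\end{theorem}

Appendix~\ref{app:order} constructs the order. For fixed $C$, the optimized
spectral coefficient is $Cp^2$ up to a logarithm for both the sampling order and
the constructed one. Their true coefficients differ by a factor of order at
least $\sqrt p/\log p$. The path certificate is accurate within a constant for
the first order and within a logarithm for the second.

\section{Discussion}

Clipped updates contribute descent that depends on the data and on their
order. Path margins turn this contribution into a certificate that contains the
spectral one and has the correct order on random linear SVMs.

Several limits remain. Our evaluation of path margins is exponential in the
rank, and we prove no gain for Gaussian kernels. The matching lower bound
assumes fixed dimension and concerns one sweep from the worst start; later
sweeps may be faster. We do not claim that the certificate is sharp on every
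instance or for every order. It would be useful to find cheaper bounds on path
margins that retain the order, and to test them on benchmark data.

\subsection*{AI use statement}
An AI system derived the results and wrote this manuscript.

\subsection*{Reproducibility statement}
The results are theoretical and use no numerical experiments. Their proofs are
in the appendices.

\clearpage
\appendix
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\section{Proof of the path certificate}
\label{app:main}

Write $y=\cC(x)$. We first recall two identities from
\citet[Appendix~A]{gladin2026}. Update $i$ is characterized by
\begin{equation}
 \mu_i(\xi-y_i)\geq0\qquad(0\leq\xi\leq r_i).
 \label{eq:coordinate}
\end{equation}
It decreases $f$ by $s_i^2/2-\mu_is_i$. Taking $\xi=x_i$ shows that
$\mu_is_i\leq0$, which proves \eqref{eq:decrease}. Next, $g(y)=\mu+T^\top s$.
For any optimizer $x_*$ and $e=y-x_*$, \eqref{eq:coordinate} gives
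$\mu^\top e\leq0$. Hence
\begin{equation}
 \Delta(y)=g(y)^\top e-\tfrac12e^\top He\leq s^\top Te-\tfrac12e^\top He.
 \label{eq:end}
\end{equation}
If $s=0$, then $x$ is optimal and there is nothing to prove. Let
$t=\|s\|_1>0$.

All entries of $T$ have absolute value at most one. Choosing an optimizer
nearest to $y$ in $\ell_1$ turns \eqref{eq:end} into
$\Delta(y)\leq t\dist_1(y,X_*)$. Thus $\Delta(y)\leq\Psi(t)$.

Put $u_i=B(x^i-x_*)$. Since $u_i-u_{i-1}=s_ib_i$, this sequence has length at
most $t$. By \eqref{eq:gap}, $\|u_p\|\leq\sqrt{2\Psi(t)}$, so
$\|u_i\|\leq R(t)$ for all $i$. Also $\mu_i=g_{*,i}+b_i^\top u_i$. Select the
$k$ indices with the smallest $|\mu_i|$ and list them in update order. The
corresponding subsequence is feasible in \eqref{eq:margin}. The $k$th smallest
$|\mu_i|$ is therefore at least $\gamma_k(t)$. Now list the numbers $|s_i|$ in
order of increasing $|\mu_i|$. They are feasible in \eqref{eq:Phi}, so
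\eqref{eq:decrease} gives $D(x)\geq\Phi(t)$. This proves \eqref{eq:Apath}.

Finally take $e=y-\bar y$ in \eqref{eq:end}, and subtract $\theta$ times the
growth inequality for $M$. This yields
\[
 (1-\theta)\Delta(y)\leq s^\top Te-\tfrac12e^\top(H+\theta M)e
 \leq\tfrac12s^\top T(H+\theta M)^{-1}T^\top s.
\]
The vector $v=s/\sqrt{2D(x)}$ has $\|v\|\leq1$ and
$\|v\|_1^2\leq t^2/(2\Phi(t))=N(t)$. Consequently
\[
 \Delta(y)\leq D(x)\,v^\top K_\theta(M)v
 \leq D(x)\,\lambda^{[N(t)]}(K_\theta(M)).
\]
Together, the two estimates give
$\Delta(y)\leq\widehat A_\theta(M)(\Delta(x)-\Delta(y))$, which is
\eqref{eq:rate}. The comparison with $A_\theta(M)$ follows from
$\lambda^{[N]}\leq\lambda_{\max}$. \hfill$\square$

\section{Construction of the profiles}
\label{app:compute}

\subsection{Proof of Proposition~\ref{prop:growth}}

Let $e=x-x_*$, and suppose $\Delta(x)\leq t\dist_1(x,X_*)$. Then
\eqref{eq:l1} gives $\Delta(x)\leq2\Lambda t^2$. By \eqref{eq:gap},
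\[
 \Delta(x)\leq2t\|e\|_1-\Delta(x)\leq\sum_i(2t-m_i)|e_i|
 \leq\sum_ir_i(2t-m_i)_+.
\]
This proves \eqref{eq:Psi}. For any feasible $x$, expand the square and assign
each product to an index with the larger margin:
\[
 \Bigl(\sum_{i\notin F}|e_i|\Bigr)^2
 \leq2\sum_{i\notin F}|e_i|\sum_{j:\,0<m_j\leq m_i}r_j
 \leq2\Lambda_0\sum_im_i|e_i|\leq2\Lambda_0\Delta(x).
\]
Take square roots and add the bounds \eqref{eq:Lambdai}. This gives
$\|x-x_*\|_1^2\leq2\Lambda\Delta(x)$ for every optimizer, and hence also
uniqueness. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:compute}}

Put $\delta=\varepsilon t/(6p^2)$. Projecting a cubic grid onto the ball of
radius $R(t)$ gives a $\delta$-net $\mathcal G$ of that ball with at most
$(3+2\sqrt dR(t)/\delta)^d$ points. Define $\widetilde\gamma_k$ as in
\eqref{eq:margin}, using sequences in $\mathcal G$ of length at most
$t+2p\delta$.

Rounding a sequence to $\mathcal G$ shows that
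$\widetilde\gamma_k\leq\gamma_k(t)+\delta$. Conversely, shrink a grid sequence
toward its first point by the factor $t/(t+2p\delta)$. The result lies in
$\cP_k(t,R(t))$, and no point moves by more than $2p\delta$. Thus
$\gamma_k(t)\leq\widetilde\gamma_k+2p\delta$, and
$\underline\gamma_k(t)=(\widetilde\gamma_k-\delta)_+$ has the required accuracy.
The loss in \eqref{eq:Phi} is at most
$\varepsilon t^2/(2p)\leq\varepsilon\Phi(t)$.

For a threshold $h$, form a graph whose nodes are the triples $(j,i,u)$ with
$j,i\leq p$, $u\in\mathcal G$, and $|g_{*,i}+b_i^\top u|\leq h$. Join $(j,i,u)$
to $(j+1,i',u')$ when $i'>i$, with weight $\|u'-u\|$. Then
$\widetilde\gamma_k\leq h$ exactly when the distance from layer $1$ to layer
$k$ is at most $t+2p\delta$. The graph is acyclic, and at most $p|\mathcal G|$
thresholds need to be tried. \hfill$\square$

\section{Path margins for a random linear term}
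\label{app:upper}

\subsection{Covering short paths}

\begin{lemma}
\label{lem:cover}
For $h>0$, there is a family of at most
$(3+2R/h)^d\,2^k\,(2\cdot7^d)^{t/h}$ sequences such that every
$u\in\cP_k(t,R)$ satisfies $\max_j\|u_j-\hat u_j\|\leq2h$ for some member
$\hat u$.
\end{lemma}
\begin{proof}
Fix a maximal $h$-separated subset of $\R^d$. By comparison of volumes, a ball
of radius $R'$ contains at most $(1+2R'/h)^d$ of its points. Parametrize the
polygon through $u_1,\ldots,u_k$ by arclength, and keep it constant after its
end. Sample it at $0,h,\ldots,\ell h$, where $\ell=\lfloor t/h\rfloor$, and
round each sample to the separated set. The first rounded sample has at most
$(3+2R/h)^d$ possible values. Each later one is within $3h$ of its predecessor
and has at most $7^d$ values. Assign each $u_j$ to the last sample at or before
it. The rounded sample is within $2h$ of $u_j$. The assignment is
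nondecreasing, so there are at most $\binom{k+\ell}{k}\leq2^{k+\ell}$
assignments.
\end{proof}

\subsection{Optimal derivatives and coordinate growth}

The next two lemmas use the assumptions of Theorem~\ref{thm:upper}. For an
index set $S$, condition on $a_j$ for $j\notin S$ and define
\[
 \psi_S(\xi)=\min_{0\leq x_{S^c}\leq r_{S^c}}
 \bigl\{\tfrac12\|B_S\xi+B_{S^c}x_{S^c}\|^2-a_{S^c}^\top x_{S^c}\bigr\},
 \qquad\xi\in\R^S.
\]
This function does not depend on $a_S$. It is the Moreau envelope of a closed
proper convex function, evaluated at $B_S\xi$, so it is convex with Lipschitz
gradient. On $\cB$ we have $f(x)\geq\psi_S(x_S)-a_S^\top x_S$, with equality at
optimizers, and
\begin{equation}
 g_{*,S}=\nabla\psi_S(x_{*,S})-a_S.
 \label{eq:reduced}
\end{equation}

\begin{lemma}
\label{lem:density}
Every Borel set $V\subset(\R\setminus\{0\})^S$ satisfies
$\Pr(g_{*,S}\in V)\leq\phi^{|S|}\vol(V)$.
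\end{lemma}
\begin{proof}
By additivity we may assume that $V$ lies in one open orthant. Let $S_-$ be
the set of its negative coordinates. On the event $g_{*,S}\in V$, optimality
gives $x_{*,S}=\xi(a_S)$, where $\xi_i=r_i$ on $S_-$ and $\xi_i=0$ elsewhere.
By \eqref{eq:reduced}, the event implies $G(a_S)\in V$ for
\[
 G(a_S)=\nabla\psi_S(\xi(a_S))-a_S.
\]
It suffices to prove $\vol(G^{-1}(V))\leq\vol(V)$. For a deterministic box,
$G$ is a translation.

Suppose $r_i=C/a_i$. Then $G$ is locally Lipschitz on $(0,\infty)^S$. If
$G(a_S)=G(a'_S)$, monotonicity of $\nabla\psi_S$ gives
$\sum_i(a_i-a_i')(\xi_i-\xi_i')\geq0$. Each term with $i\in S_-$ is negative
unless $a_i=a_i'$, and the other terms vanish. Hence $\xi=\xi'$, and then
$a_S=a_S'$. Thus $G$ is injective.

The derivative of $G$ exists almost everywhere and is block triangular. Its
diagonal blocks are $-(I+PE)$ on $S_-$ and $-I$ elsewhere. Here
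$E=\diag(C/a_i^2)$, and $P\succeq0$ is the Hessian of the restriction of
$\psi_S$ to $\R^{S_-}\times\{0\}$. Therefore
$|\det G'|=\det(I+E^{1/2}PE^{1/2})\geq1$. For an injective locally Lipschitz
map, the area formula states that $\vol(G(Z))=\int_Z|\det G'|$ for measurable
$Z$ \citep[Chapter~3]{evans2015}. Apply it to $Z=G^{-1}(V)$.
\end{proof}

The next lemma quantifies the classical fact that a convex function has
quadratic growth at its minimizer for almost every linear tilt. We use the
Hardy--Littlewood inequality in the following form. For a finite measure $\nu$
on $\R$, the union of all open intervals $J$ with $\nu(J)>\lambda|J|$ has
measure at most $2\nu(\R)/\lambda$.

\begin{lemma}
\label{lem:maximal}
For each $i$ and $\lambda>0$,
$\Pr(g_{*,i}=0,\ \Lambda_i>\lambda)\leq2\phi\bar r/\lambda$, where
$\Lambda_i=\infty$ if no constant satisfies \eqref{eq:Lambdai}.
\end{lemma}
\begin{proof}
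Let $\psi=\psi_{\{i\}}$ and
$\psi^*(\alpha)=\max_{0\leq\xi\leq\bar r}\{\alpha\xi-\psi(\xi)\}$. The slopes
of $\psi^*$ lie in $[0,\bar r]$, so its second derivative is a measure $\nu$ of
mass at most $\bar r$. Except with probability $2\phi\bar r/\lambda$, every open
interval $J$ containing $a_i$ has $\nu(J)\leq\lambda|J|$. In that case $\psi^*$
has a derivative $\xi_*$ at $a_i$, which is the unique maximizer, and
\[
 \psi^*(a_i+u)\leq\psi^*(a_i)+u\xi_*+\lambda u^2/2\qquad(u\in\R).
\]
If $g_{*,i}=0$, then \eqref{eq:reduced} shows that every optimizer has
$x_{*,i}=\xi_*$, and that $\min_{\cB}f=-\psi^*(a_i)$. For feasible $x$,
\[
 \Delta(x)\geq\psi(x_i)-a_ix_i+\psi^*(a_i)
 \geq ux_i-\psi^*(a_i+u)+\psi^*(a_i)
 \geq u(x_i-\xi_*)-\lambda u^2/2.
\]
Maximizing over $u$ gives $\Lambda_i\leq\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Increase $\phi$ if necessary so that $\beta=\phi\bar rp$. Multiplying $x$, $a$,
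and $r$ by $\phi p$ preserves $\Ap$, $\Lambda$, and the form of the assumptions.
We may thus assume $\phi=1/p$ and $\bar r=\beta$. In this proof, $\lesssim$ and
all constants depend only on $\eta$. By Lemma~\ref{lem:density} and
$\binom pk\leq(ep/k)^k$, deterministic Borel sets $V_S$ of volume at most
$\ell^k$ satisfy
\begin{equation}
 \Pr\bigl(g_{*,S}\in V_S\text{ for some }S\subset F^c
 \text{ with }|S|=k\bigr)\leq(e\ell/k)^k.
 \label{eq:union}
\end{equation}

\paragraph{Growth.}
Apply \eqref{eq:union} to the cubes $[-\zeta_0k,\zeta_0k]^k$ and sum over $k$.
For a small constant $\zeta_0$, with probability at least $1-\eta/4$,
\begin{equation}
 \#\{i:0<m_i\leq h\}\leq h/\zeta_0\qquad(h>0).
 \label{eq:count}
\end{equation}
Then $\Lambda_0\lesssim\beta$. Almost surely $|F|\leq d$, because $d+1$ zero
derivatives put the corresponding entries of $a$ in a fixed proper subspace.
Lemma~\ref{lem:maximal} therefore gives
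\[
 \E\sum_{i\in F}\sqrt{\Lambda_i}
 \leq\int_0^\infty\min\{d,2\beta/u^2\}\,du=2\sqrt{2d\beta}.
\]
By Markov's inequality, \eqref{eq:count} and $\Lambda\lesssim d\beta$ hold
together with probability at least $1-\eta/2$. The sum in \eqref{eq:Psi} is at
most $2\beta t\,\#\{i:m_i\leq2t\}$. On this event, with $\tau=\max\{t,d\}$, we
obtain
\begin{equation}
 \Psi(t)\lesssim\beta t\min\{dt,\tau,p\},\qquad
 R(t)\leq c_1\sqrt\beta\,\tau\qquad(t>0).
 \label{eq:Psi-random}
\end{equation}

\paragraph{Path margins.}
Let $L=\log(e\beta)$, and let $\zeta\in(0,1)$ be a constant chosen below. For
an integer $k\geq dL$, set
\[
 h_k=\zeta k,\qquad t_k=\zeta k^2/d,\qquad R_k=c_1\sqrt\beta\,t_k.
\]
For $S=\{i_1<\cdots<i_k\}$, let $V_S$ consist of the vectors $v$ such that
$\max_j|v_j+b_{i_j}^\top u_j|\leq h_k$ for some $u\in\cP_k(t_k,R_k)$. By
Lemma~\ref{lem:cover}, this compact set is covered by at most
\[
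 (3+2c_1\sqrt\beta\,k/d)^d\,28^k\leq\bigl(28e^2(3+2c_1)\bigr)^k=:c_2^k
\]
cubes of side $6h_k$. We used $d\leq k$, $\beta^{d/2}\leq e^k$, and
$(k/d)^d\leq e^k$. The probability in \eqref{eq:union} is at most
$(6ec_2\zeta)^k$. Choose $\zeta$ so that these probabilities sum to at most
$\eta/2$, and exclude all these events.

Fix $t$ and put $n=c_3(\sqrt{d\tau}+dL)$, with $c_3\geq2/\sqrt\zeta$. Any $k>n$
indices include $k'=\lceil k/2\rceil$ indices outside $F$. Moreover $k'\geq dL$,
$t_{k'}\geq\tau\geq t$, and $R_{k'}\geq R(t)$. Passing to a subsequence does not
increase length. Hence
\begin{equation}
 \gamma_k(t)\geq\zeta k/2\qquad(n<k\leq p).
 \label{eq:gamma-random}
\end{equation}

\paragraph{Descent.}
Let $\sigma$ be feasible in \eqref{eq:Phi}. If $\sum_{k\leq n}\sigma_k>t/2$,
its quadratic cost is at least $t^2/(8n)$. This case requires $t<2n\beta$.
Otherwise $\sum_{k>n}\sigma_k\geq t/2$. Since
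$(\sum_{k>n}\sigma_k)^2\leq2\beta\sum_{k>n}k\sigma_k$ and $n^2\geq t$,
\[
 \sum_{k>n}k\sigma_k\geq\max\Bigl\{\frac{nt}2,\frac{t^2}{8\beta}\Bigr\}
 \geq\max\Bigl\{\frac{t^2}{2n},\frac{t^2}{8\beta}\Bigr\}.
\]
By \eqref{eq:gamma-random}, $N(t)\lesssim n$ for all $t$, and
$N(t)\lesssim\beta$ when $t\geq2n\beta$. If $t<2n\beta$, then
$\tau\leq2n\beta$. As $L\leq\beta$, this gives
$n\leq c_3(\sqrt{2dn\beta}+d\beta)$, so $n\lesssim d\beta$. In all cases,
\begin{equation}
 N(t)\lesssim\min\{d\beta,\ \sqrt{d\tau}+dL\}.
 \label{eq:N-random}
\end{equation}

Now use $\Psi(t)/\Phi(t)=2N(t)\Psi(t)/t^2$. For $t\leq d$, the bounds
\eqref{eq:Psi-random} and \eqref{eq:N-random} give
$\Psi(t)/\Phi(t)\lesssim\beta d^2L$. For $t>d$ they give
\[
 \frac{\Psi(t)}{\Phi(t)}\lesssim\beta N(t)\min\{1,p/t\}
 \lesssim\beta\min\{d\beta,\ \sqrt{dp}+dL\}.
\]
This proves \eqref{eq:upper}. \hfill$\square$

For a finite computation, replace $\gamma_k(t)$ by $\underline\gamma_k(t')$,
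where $t'$ is the first of $1,2,4,\ldots$ that is at least $t$. Then
$t'\leq2\tau$. For $n<k\leq p$, the error in Proposition~\ref{prop:compute} is at
most $\tau/p\leq k/c_3^2$. After increasing $c_3$, \eqref{eq:gamma-random}
holds for these lower bounds with $\zeta/4$ in place of $\zeta/2$. The rest of
the proof is unchanged. Since $t\leq p\beta$, only $O(\log(2p\beta))$ values of
$t'$ occur.

\section{Slow sweeps on random SVM data}
\label{app:lower}

Assume \eqref{eq:model}. Unless stated otherwise, constants depend only on
$\pi$, and $c,c'>0$ may change from line to line. ``With high probability''
means with probability tending to one as $p\to\infty$, uniformly in the other
deterministic parameters. Split the indices into consecutive blocks
$I_1,I_2,I_3$, each of size at least $\lfloor p/3\rfloor$.

\subsection{Population geometry}

The risk $\mathcal L(w)=\E(1-z^\top w)_+$ is convex, differentiable, and
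coercive. Its gradient on the closed unit ball is $-\E z\neq0$, so every
minimizer has norm greater than one. Define
\[
 Q_z(w,w')=\bigl(-(1-z^\top w)(1-z^\top w')\bigr)_+.
\]
Suppose $\|w\|>1$ and $w'\neq w$. The points of the open unit ball with
$z^\top w=1$ span $\R^d$, so one of them has $z^\top w'\neq1$. Near it there is
an open set on which the two factors have opposite signs. Thus
\begin{equation}
 \E Q_z(w,w')>0\qquad(\|w\|>1,\ w'\neq w).
 \label{eq:Q}
\end{equation}
On that open set, the midpoint convexity inequality for the hinge is strict.
It follows that $\mathcal L$ has a unique minimizer $\bar w$.

Put $\bar u=\bar w/\|\bar w\|$, $\alpha=\|\bar w\|+3$, and
$\rho_0=\min\{1,(\|\bar w\|-1)/4\}$. Let
\[
 W=\{w:\|w-\bar w\|\leq\rho_0\},\qquad
 U=\{b:\|b\|=1,\ b^\top\bar u>3/4,\ b^\top\bar w>1+2\rho_0\}.
\]
The set $U$ is a neighborhood of $\bar u$ in the sphere, and any two of its
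vectors have a positive inner product. In polar coordinates, $(a_i,b_i)$ has
density
\begin{equation}
 \pi(b/a)\,a^{-d-1}\qquad(a\geq1,\ \|b\|=1),
 \label{eq:polar}
\end{equation}
where the sphere carries counting measure if $d=1$. This has the following
consequence.
\begin{itemize}
\item[(P)] For fixed $w$ with $\|w-\bar w\|\leq2\rho_0$, the pair
$(a_i-b_i^\top w,\,b_i)$ has density at least $\pi_-\alpha^{-d-1}$ on
$[0,1]\times U$. Whenever the pair lies in this set, $r_i\geq C/\alpha$.
\end{itemize}

\subsection{A displacement forces a large gap}

For $q\in\R^p$, call a minimizer of $f(y)-q^\top y$ over $\cB$ a
\emph{$q$-minimizer}. Adding the optimality conditions for $q$ and $q'$ gives
\[
 \|B(y-y')\|^2\leq(q-q')^\top(y-y')\leq\|q-q'\|_\infty\|r\|_1.
\]
Thus $By$ is determined by $q$ and depends continuously on it.

\begin{lemma}
\label{lem:gap}
There are constants $\rho\in(0,\rho_0/2]$, $\beta_0\geq1$, and $c>0$ such that,
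with high probability, the following hold for all $C\geq\beta_0/p$, all
$\|q\|_\infty\leq\rho$, and all $q$-minimizers $y$.
\begin{enumerate}
\item[(i)] $\|By-\bar w\|\leq\rho_0/2$.
\item[(ii)] If $q_i=b_i^\top v$ on $I_1$ and $q_i=0$ on $I_3$, where
$\rho/2\leq\|v\|\leq\rho$, then $\Delta(y)\geq cCp$.
\end{enumerate}
\end{lemma}
\begin{proof}
Optimality gives $y_i=0$ if $b_i^\top By>a_i+q_i$, and $y_i=r_i$ if
$b_i^\top By<a_i+q_i$. Hence zero is a subgradient at $By$ of the convex
function
\[
 \mathcal L_q(w)=\frac{\|w\|^2}{2Cp}
 +\frac1p\sum_i(1+\|z_i\|q_i-z_i^\top w)_+.
\]
For a bounded, uniformly Lipschitz family on a compact set, empirical means
converge uniformly in probability, as one sees by passing to a finite net.
Therefore
\[
 \sup_W|\mathcal L_q-\mathcal L|\leq\frac{\alpha^2}{2\beta_0}+\rho+o(1),
\]
where the last term tends to zero in probability and does not depend on $q$ or
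$C$. On the sphere $\|w-\bar w\|=\rho_0/2$, the difference
$\mathcal L(w)-\mathcal L(\bar w)$ has a positive minimum. For small $\rho$ and
large $\beta_0$, with high probability $\mathcal L_q(w)>\mathcal L_q(\bar w)$ on
the whole sphere. Convexity gives (i). In particular, $w_*=Bx_*$ lies in $W$.

For (ii), the tilted derivative $g_i(y)-q_i$ equals $b_i^\top(By-v)-a_i$ on
$I_1$ and $b_i^\top By-a_i$ on $I_3$. Both $By-v$ and $By$ lie in $W$. One of
them, denoted by $w$, satisfies $\|w-w_*\|\geq\rho/4$. Let $I$ be the
corresponding block. If $i\in I$ and $Q_{z_i}(w,w_*)>0$, then $y_i$ and
$x_{*,i}$ are opposite endpoints. This index contributes
$r_i|g_{*,i}|=C|1-z_i^\top w_*|$ to \eqref{eq:gap}. Since
$|1-z_i^\top w|\leq\alpha$,
\[
 \Delta(y)\geq\frac C\alpha\sum_{i\in I}Q_{z_i}(w,w_*).
\]
By \eqref{eq:Q} and continuity, $\E Q_z$ has a positive minimum over pairs in
$W$ at distance at least $\rho/4$. Uniform convergence on this compact set, for
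$I_1$ and for $I_3$, completes the proof.
\end{proof}

\subsection{Every short path passes many hyperplanes}

\begin{lemma}
\label{lem:hits}
There are constants $K_0\geq1$ and $c_0>0$ with the following property. Let
$0<\epsilon\leq\rho_0$ and $p\epsilon^2\geq K_0$. With high probability, for
every sequence $(\omega_i)_{i\in I_2}$ in $W$ of length at most one, at least
$c_0p\epsilon$ indices $i\in I_2$ satisfy
\begin{equation}
 b_i\in U,\qquad 2\epsilon/5\leq a_i-b_i^\top\omega_i\leq4\epsilon/5.
 \label{eq:hit}
\end{equation}
\end{lemma}
\begin{proof}
Put $h=\epsilon/40$ and $J=\lceil2/h\rceil\leq81/\epsilon\leq81\sqrt p$. For
large $p$, the block $I_2$ contains $J$ disjoint groups of consecutive indices,
each of size at least $p/(4J)$. On at least half of the groups, the sequence has
length at most $h$.

Apply Lemma~\ref{lem:cover}, centered at $\bar w$, to the first points of the
$J$ groups. They are within $2h$ of one of at most $e^{c/\epsilon}$
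deterministic sequences $(\hat\omega_j)$. We may discard any such sequence that
has a point farther than $2h$ from $W$. Fix a remaining sequence and a set of at
least $J/2$ groups. These groups contain at least $p/8$ indices. By (P), an
index $i$ in group $j$ satisfies
\[
 b_i\in U,\qquad \epsilon/2\leq a_i-b_i^\top\hat\omega_j\leq7\epsilon/10
\]
with probability at least $c'\epsilon$, independently of the others. The
Chernoff bound gives at least $c'p\epsilon/16$ such indices, except with
probability $e^{-c'p\epsilon/64}$.

There are at most $2^Je^{c/\epsilon}$ choices of sequence and groups. Since
$1/\epsilon\leq p\epsilon/K_0$, a large $K_0$ makes the total failure
probability at most $e^{-c'p\epsilon/128}\leq e^{-c'\sqrt p/128}$. Finally, in a
group of length at most $h$ we have
$\|\omega_i-\hat\omega_j\|\leq3h<\epsilon/10$. Each index counted in such a
group therefore satisfies \eqref{eq:hit}.
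\end{proof}

\subsection{Realizing the path as a sweep}

\begin{lemma}
\label{lem:sweep}
There is a constant $K_1$ with the following property. Suppose
$C\geq\beta_0/p$ and
\[
 0<\epsilon\leq\rho_0,\qquad 0<\sigma\leq\min\{\epsilon/5,C/\alpha\},\qquad
 p\epsilon\sigma\geq K_1.
\]
With high probability, some $x\in\cB$ has a sweep with
\[
 \|s\|_1=\rho,\qquad\|s\|^2\leq\sigma\rho,\qquad D(x)\leq\epsilon\rho,\qquad
 \Delta(\cC(x))\geq cCp.
\]
\end{lemma}
\begin{proof}
Take $K_1=\max\{K_0,\rho/c_0\}$ and work on the events of Lemmas~\ref{lem:gap}
and~\ref{lem:hits}. Let $\vartheta:\R\to[0,1]$ be continuous, equal to one on
$[2\epsilon/5,4\epsilon/5]$, and zero outside $(\epsilon/5,\epsilon)$. Given
$w^0\in W$, define successively
\[
 s_i=\begin{cases}
 \min\bigl\{\sigma\vartheta(a_i-b_i^\top w^{i-1}),\
 \rho-\sum_{j<i}s_j\bigr\},&i\in I_2,\ b_i\in U,\\
 0,&\text{otherwise},
 \end{cases}
 \qquad w^i=w^{i-1}+s_ib_i.
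\]
Then $s$ is continuous in $w^0$, with $0\leq s_i\leq\sigma$ and
$\|s\|_1\leq\rho$. Put $q=T^\top s$, so that $\|q\|_\infty\leq\rho$, and let $y$
be a $q$-minimizer. The map $w^0\mapsto By-Bs$ is continuous, and it sends $W$
into itself by Lemma~\ref{lem:gap}(i). By Brouwer's theorem it has a fixed
point. At that point,
\begin{equation}
 w^i=By-\sum_{j>i}s_jb_j\in W,\qquad g_i(y)-q_i=b_i^\top w^i-a_i.
 \label{eq:fixed}
\end{equation}

We check that $x=y-s$ is feasible. If $s_i>0$, then
$s_i\leq\epsilon/5<a_i-b_i^\top w^{i-1}<\epsilon$. The tilted derivative in
\eqref{eq:fixed} is therefore negative, so $y_i=r_i$. By (P),
$r_i\geq C/\alpha\geq s_i$. Thus $x\in\cB$.

The point $x^i=(y_1,\ldots,y_i,x_{i+1},\ldots,x_p)$ satisfies $Bx^i=w^i$. Hence
$g_i(x^i)=g_i(y)-q_i$, and the optimality conditions of the $q$-minimizer are
exactly \eqref{eq:coordinate}. This proves $\cC(x)=y$. When $s_i>0$, we have
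$s_i+|\mu_i|=a_i-b_i^\top w^{i-1}<\epsilon$. Now \eqref{eq:decrease} gives
$D(x)\leq\epsilon\rho$.

Suppose $\|s\|_1<\rho$. Then the second entry of the minimum defining $s_i$ is
never attained. Lemma~\ref{lem:hits}, applied to $\omega_i=w^{i-1}$, gives
$\|s\|_1\geq c_0p\epsilon\sigma\geq\rho$, a contradiction. Thus $\|s\|_1=\rho$,
and $v=Bs$ satisfies $3\rho/4\leq\bar u^\top v\leq\|v\|\leq\rho$. As $s$ is
supported on $I_2$, we have $q_i=b_i^\top v$ on $I_1$ and $q_i=0$ on $I_3$.
Lemma~\ref{lem:gap}(ii) gives the bound on the gap.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}

Condition on $B$. By \eqref{eq:polar}, the $a_i$ are independent with densities
at most $\phi=d\pi_+/\pi_-$, and $r_i=C/a_i\leq C$. Apply
Theorem~\ref{thm:upper} with failure probability $\eta/2$ and $\beta=\phi Cp$.
In the stated range of $C$, the term $\log(e\beta)$ is at most a constant times
$\min\{Cp,\sqrt p\}$. This proves the upper bound in \eqref{eq:sharp}.

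For the lower bound, apply Lemma~\ref{lem:sweep} with
\[
 \epsilon=\frac{K_2}{\min\{Cp,\sqrt p\}},\qquad
 \sigma=\min\{\epsilon/5,C/\alpha\}.
\]
Then $p\epsilon\sigma\geq\min\{K_2^2/5,K_2/\alpha\}\geq K_1$ for a large
constant $K_2$. Increasing $\beta_0$ and $p_0$ ensures $\epsilon\leq\rho_0$.
The resulting sweep gives $A_*\geq cCp/(\epsilon\rho)$, as required.

Apply the lemma again with $\epsilon=\rho_0$ and $\sigma=K_1/(\rho_0p)$. These
values are allowed when $\beta_0$ and $p_0$ are large. This sweep has gap at
least $cCp$ and $0<\|s\|^2\leq K_1/p$, which proves \eqref{eq:barrier}. The
bound on $A_\theta(M)$ follows from \eqref{eq:old}. For large $p_0$, the two
applications fail with total probability at most $\eta/2$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:order}}
\label{app:order}

\paragraph{Upper bounds.}
Here constants may also depend on $\eta$. The growth step in the proof of
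Theorem~\ref{thm:upper} does not involve the order. With probability at least
$1-\eta/2$, it gives $|F|\leq d$, $\Lambda\leq cCp$, and, by \eqref{eq:count},
$\sum_{i\notin F}r_i/m_i\leq cCp\log p$. Then \eqref{eq:crude} gives
$\Ap\leq cCp^2$ for every order.

Let $M$ be diagonal, with entries $m_i/r_i$ outside $F$ and $1/(2\Lambda)$ on
$F$. For $e=x-x_*$,
\[
 \tfrac12e^\top Me\leq\tfrac12\sum_im_i|e_i|+\frac{\|e\|_1^2}{4\Lambda}
 \leq\Delta(x).
\]
Thus $(M,1/2)$ is admissible, and for every order
\[
 A_{1/2}(M)\leq4\tr(TM^{-1}T^\top)\leq4p\tr M^{-1}\leq cCp^2\log p.
\]

\paragraph{Selecting the examples.}
Choose $d$ linearly independent vectors in $U$ whose sum is a positive multiple
of $\bar u$. Take small disjoint neighborhoods $U_1,\ldots,U_d\subset U$ of
them. Then $\bar u$ is a nonnegative combination of any $d$ vectors chosen one
from each $U_l$.

Let $v=\rho\bar u/2$ and $J=\lfloor c_4p/\log p\rfloor$, where $c_4$ is a small
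constant. For $b\in U$, put $\ell(b)=b^\top v/J\in[3\rho/(8J),\rho/(2J)]$. We
claim that, with high probability, for all $w\in W$ and $l\leq d$ some
$i\in I_1$ satisfies
\begin{equation}
 b_i\in U_l,\qquad\ell(b_i)<a_i-b_i^\top w<2\ell(b_i).
 \label{eq:window}
\end{equation}
Take a $\rho/(10J)$-net of $W$ with at most $cJ^d$ points. It is enough to hit
the middle third of the interval in \eqref{eq:window} at each net point. By
(P), each index does so with probability at least $c'/J$. The total failure
probability is at most $cdJ^de^{-c'|I_1|/J}$, which tends to zero for small
$c_4$. This proves the claim.

Set $q_i=b_i^\top v$ on $I_1$ and $q_i=0$ elsewhere, and let $y$ be a
$q$-minimizer. By Lemma~\ref{lem:gap}, $\Delta(y)\geq cCp$, and the points
$w_j=By-v+jv/J$, $0\leq j\leq J$, lie in $W$. For each $j<J$, select $d$
indices satisfying \eqref{eq:window} at $w_j$, one for each $U_l$, and call them
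round $j$. An index in round $j$ has
\[
 j+1<\frac{a_i-b_i^\top w_0}{\ell(b_i)}<j+2.
\]
Hence all selected indices are distinct. Their tilted derivatives
$b_i^\top w_0-a_i$ are negative, so they have $y_i=r_i$.

\paragraph{The slow order.}
In each round, choose $s_i\geq0$ with $\sum s_ib_i=v/J$. Taking the inner
product with $\bar u$ shows that these coefficients sum to at most $\rho/J$.
Put $s_i=0$ for unselected indices. Since $C\geq p^{-1/2}$, selected indices
satisfy $s_i\leq\rho/J\leq C/\alpha\leq r_i$ for large $p$. Thus $x=y-s$ is
feasible and $Bx=w_0$.

Order the unselected indices of $I_1$ first, then rounds $0,\ldots,J-1$, and
then $I_2\cup I_3$. Replace $x_i$ by $y_i$ in this order. At an unselected
index, the derivative is $g_i(y)-q_i$, so \eqref{eq:coordinate} holds. At an
index $i$ of round $j$, the weight vector is $w_j$ plus a partial sum of that
round's steps. Inner products within $U$ are positive, so the inner product of
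this partial sum with $b_i$ lies in $[0,\ell(b_i)]$. By \eqref{eq:window},
$-\rho/J\leq\mu_i<0$. Since $y_i=r_i$, \eqref{eq:coordinate} holds here too.

The reordered sweep therefore maps $x$ to $y$. By \eqref{eq:decrease} and
$\|s\|_1\leq\rho$, its decrease is at most $2\rho^2/J$. Hence
$A_*\geq cCpJ\geq c'Cp^2/\log p$ for this order. \hfill$\square$

\end{document}
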